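# Which Component Counts Can a Change of Basis Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Column-permutation parallel analysis can return different component counts in two orthogonal bases of the same representation. This paper asks which counts it can return when the width $d$ and the sample size $n$ grow proportionally. For population spectra with a positive density on an interval, the answer depends on when the basis is chosen. In any basis that is fixed before sampling and is not asymptotically principal, the procedure retains at least an explicit positive fraction of the components, and this bound is sharp. When $d\le n$, or when the population condition number is at most five, the attainable fractions fill exactly an explicit interval. Within that interval, the count records which part of the population spectrum the basis mixes, however small the rotation angle. If the basis may depend on the data, every fraction from zero to full rank is attainable. Finally, for any data with bounded spectrum, the smallest first threshold over all bases is asymptotically the trace-matched Marchenko–Pastur edge. All these values can be reached with LayerNorm-compatible rotations.

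## 1. Introduction

Parallel analysis (PA) retains principal components for as long as their eigenvalues exceed those of a column-permuted copy of the data. Karasan (2026) observed that the hidden basis of a language model can be rotated without changing the model's function, and that such a rotation can change the PA count. The observed spectrum stays fixed, while the permutation reference moves with the coordinate variances.

This shows that the count is ambiguous, but does not measure the ambiguity. Karasan's lower bound on the range of counts uses a cutoff of order $\sqrt n$ times the mean eigenvalue when $d$ is proportional to $n$. It is therefore eventually zero for bounded spectra. No upper bound is given, and the range bound does not cover the rotations admitted by LayerNorm.

The question studied here is which counts a change of basis can produce. It has two versions. A model's basis is normally fixed before a context is seen, whereas a search over the orthogonal orbit of one context may adapt to that context. The two versions turn out to have different answers.

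There are three main results.

- **A window for fixed bases.** I construct an explicit decreasing function $q$ from the population spectrum, supported on $[a,b]$. A basis that mixes only directions of variance near $t$ makes PA retain about $q(t)d$ components. No non-principal basis gives a fraction below $q(b)$. None gives a fraction above $q(a)$ if $d\le n$ or $b\le5a$ (Theorem 3).
- **No restriction for adapted bases.** Over the orbit of a single data matrix with such a sample spectrum, the counts fill the whole range from zero to full rank, up to $o(d)$ (Theorem 4).
- **The exact onset of basis dependence.** Some basis detects a component precisely when the top eigenvalue exceeds $(1+\sqrt{d/n})^2$ times the mean eigenvalue, up to a vanishing error (Theorem 1). This needs no statistical model.

The main tool for the first result is a comparison theorem that locates the crossing of two Marchenko–Pastur laws whose population spectra are ordered by majorization (Theorem 2).

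## 2. Related Work

### 2.1 Parallel Analysis

PA is due to Horn (1965), and its permutation form to Buja and Eyuboglu (1992). Dobriban (2020) proved that it selects perceptible factors in low-rank models. Dobriban and Owen (2019) replaced the first threshold by the Marchenko–Pastur edge of the coordinate variances, and noted that later thresholds approximate quantiles of the same law. Hong, Sheng and Dobriban (2020) identified the limiting spectrum of permuted noise. Hu et al. (2023) obtained the limiting spectrum and Tracy–Widom fluctuations under moment conditions on the columns. Lemma 1 below is a variant of these results.

These works take the basis as given. The closest work that varies it is Karasan (2026), from which I take the setting and the use of the Schur–Horn theorem.

### 2.2 Marchenko–Pastur Laws and Convex Order

I use the description of Marchenko–Pastur laws by Silverstein and Choi (1995), in the form given by Biane (1997). Soong (2026) studies convex orders under free multiplicative convolution. Such orders compare integrated tails, whereas the PA count depends on where the tails themselves cross.

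One step of Theorem 2 maximizes an S-shaped function under a majorization constraint. That the optimizer pools one end of the distribution is known in Bayesian persuasion (Kolotilin, Mylovanov and Zapechelnyuk, 2022); a short proof is included. The lower bound in Theorem 1 uses rank-one resolvent updates, as Srivastava and Vershynin (2013) do for an upper bound.

## 3. Setup and Theoretical Analysis

Let $X\in\mathbb R^{n\times d}$ have centered columns and put $S=X^\top X/n$. Permuting the columns independently and uniformly gives $X^\pi$, with covariance $S^\pi$. Fix $\alpha\in(0,1)$ and define
$$\tau_k(X)=\inf\{y:\mathbb P(\lambda_k(S^\pi)\le y)\ge1-\alpha\},$$
where $\lambda_k$ is the $k$-th largest eigenvalue. The count $\widehat r(X)$ is the largest $r\le\min(n,d)$ such that $\lambda_k(S)>\tau_k(X)$ for all $k\le r$.

A change of basis replaces $X$ by $XR$ with $R\in O(d)$. The LayerNorm-compatible subgroup is $\mathcal G_{\rm LN}=\{R\in O(d):R\mathbf 1=\mathbf 1\}$. All matrices form sequences indexed by $n$, with $d/n\to\gamma\in(0,\infty)$. The empirical spectral distribution is abbreviated ESD.

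For a compactly supported probability measure $\nu$ on $[0,\infty)$, let $\mu_\nu$ be the Marchenko–Pastur law with population spectrum $\nu$ and ratio $\gamma$. Set
$$\psi_\nu(w)=w+\gamma w\int\frac{t\,d\nu(t)}{w-t},\qquad N_\nu(x)=\mu_\nu((x,\infty))\quad(x>0).$$
For $\operatorname{Im}z>0$, the equation $\psi_\nu(w)=z$ has a unique solution $w_\nu(z)$ in the upper half-plane. Its reciprocal is the Cauchy transform of $(1-\gamma)\delta_0+\gamma\mu_\nu$. The function $w_\nu$ extends continuously to real $z$; Appendix A collects the properties used.

Write $\nu\prec\rho$ if $\int f\,d\nu\le\int f\,d\rho$ for every convex $f$. Equivalently, the means agree and the *potential*
$$\varphi(t)=\int(y-t)_+\,d(\rho-\nu)(y)$$
is nonnegative. The potential is continuous and compactly supported, and $\varphi''=\rho-\nu$.

### 3.1 Attainable Permutation References

The first lemma identifies the reference when no entry is too large. The second shows that every variance profile allowed by majorization occurs in such a basis.

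**Lemma 1 (Reference Spectrum).** *Let $Y$ be deterministic with centered columns and entries $O(\log n)$. Suppose that its column variances are at most $b'+o(1)$, and that their empirical law converges to a measure $\nu$ with compact support in $(0,b']$. Then the ESD of its permuted covariance $S^\pi$ converges in probability to $\mu_\nu$. Moreover, $\lambda_1(S^\pi)\le\psi_\nu(u)+o_{\mathbb P}(1)$ for every $u>b'$.*

**Lemma 2 (Realizing a Variance Profile).** *Let $X$ be deterministic with $d$ columns and $O(n)$ rows. Suppose that $S=X^\top X/n$ has bounded norm and limiting ESD $\mu$, and let $\nu\prec\mu$. There are $R\in\mathcal G_{\rm LN}$ such that $XR$ has entries $O(\log n)$, and the diagonal entries of $R^\top SR$ have limiting law $\nu$ and are at most $\max\operatorname{supp}\nu+o(1)$.*

The proofs are in Appendices B.1 and B.2. Together, the lemmas give a basis with a low first threshold. The next theorem shows that no basis does better, including bases with sparse columns to which Lemma 1 does not apply.

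**Theorem 1 (Smallest Threshold on the Orbit).** *Let $X$ be deterministic and centered, with $\lambda_1(S)$ bounded and $\operatorname{tr}S/d\to\bar\lambda>0$. Then*
$$\inf_{R\in O(d)}\tau_1(XR)\longrightarrow\bar\lambda(1+\sqrt\gamma)^2,$$
*and the infimum over $\mathcal G_{\rm LN}$ has the same limit.*

Appendix B.3 contains the proof. If $\lambda_1(S)$ stays a fixed distance below this limit, the count is eventually zero in every basis. If $m$ eigenvalues stay a fixed distance above it, some basis retains at least $m$ components, while a basis containing the leading eigenvector retains none (Karasan, 2026). Theorem 1 thus gives the asymptotically sharp form of Karasan's cutoff. At $n=192$ and $d=896$, that cutoff is about $291\bar\lambda$ and the limiting formula gives about $10\bar\lambda$.

### 3.2 Crossing of the Observed and Reference Spectra

From now on, $H$ is a probability measure on $[a,b]$, with $0<a<b$, whose density is bounded below by a positive constant. Consider the equation
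$$\gamma\int\frac{t^2\,dH(t)}{(u-t)^2+v^2}=1 .$$
With $v=0$ it has two solutions, $u_-<a$ and $u_+>b$. For each $u$ between them it has a unique solution $v(u)>0$. Put
$$w(u)=u+iv(u),\qquad x(u)=\psi_H(w(u)),\qquad q(u)=N_H(x(u)).$$
As $u$ increases from $u_-$ to $u_+$, the real number $x(u)$ sweeps out the continuous part of $\mu_H$. The function $q$ decreases strictly and continuously from $q_{\max}=\min(1,1/\gamma)$ to $0$. Explicitly, with $w=w(u)$,
$$q(u)=\frac{1-\gamma}{\pi\gamma}\arg w+\frac1\pi\int\left[\arg(w-t)-\frac{t\,v(u)}{|w-t|^2}\right]dH(t).\tag{1}$$

The next lemma turns a comparison of tails into bounds on the count.

**Lemma 3 (Stopping Point).** *Let $Y$ satisfy Lemma 1 with $b'=b$, and let $S=Y^\top Y/n$ have limiting ESD $\mu_H$. Fix $u_1\in(u_-,u_+)$.*

1. *If $\psi_\nu(u_+)<x(u_+)$ and $N_\nu(x(u))<q(u)$ for all $u\in(u_1,u_+)$, then $\liminf\widehat r(Y)/d\ge q(u_1)$.*
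2. *If $N_\nu(x(u_1))>q(u_1)$, then $\limsup\widehat r(Y)/d\le q(u_1)$.*

*Proof.* For part 1, suppose that along a subsequence the first failed index $k$ satisfies $k/d\to q(u)$ with $u\in(u_1,u_+]$. Then $\liminf\lambda_k(S)\ge x(u)$. If $u=u_+$, then $\tau_k\le\tau_1\le\psi_\nu(u_+)+o(1)$. If $u<u_+$, continuity gives $y<x(u)$ with $N_\nu(y)<q(u)$, so eventually $\tau_k\le y$. In both cases the comparison succeeds, a contradiction.

For part 2, take $k=\lfloor pd\rfloor$ with $q(u_1)<p<N_\nu(x(u_1))$. Eventually $\lambda_k(S)\le x(u_1)<\tau_k$. Now let $p\downarrow q(u_1)$. ∎

The tails can in turn be compared through the potential.

**Lemma 4 (Tail Difference).** *Let $\nu_0,\nu_1$ be probability measures on $[a,b]$ with $\nu_0-\nu_1=\varphi''$, where $\varphi$ is continuous, supported in $[a,b]$, and of either sign. Define*
$$J(w)=2\int\frac{(\operatorname{Re}w-t)\,\varphi(t)}{|w-t|^4}\,dt .$$
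*Let $x>0$, $\nu_s=(1-s)\nu_0+s\nu_1$ and $w_s=w_{\nu_s}(x)$. If $w_s\notin\operatorname{supp}\varphi$ for all $s\in[0,1]$, then*
$$N_{\nu_0}(x)-N_{\nu_1}(x)=\frac1\pi\int_0^1\operatorname{Im}w_s\;J(w_s)\,ds.\tag{2}$$
*For real $u>b$, one also has $\psi_{\nu_0}(u)-\psi_{\nu_1}(u)=\gamma u^2J(u)$.*

*Proof.* Integrate (A3) of Appendix A over $s$ at $z=x+i\eta$, and integrate by parts twice in $t$, using
$$\partial_t^2\arg(w-t)=\frac{2\operatorname{Im}w\,(\operatorname{Re}w-t)}{|w-t|^4}.$$
By (A2), the integrand converges uniformly as $\eta\downarrow0$. The last identity follows in the same way from $\psi_\nu(w)=(1-\gamma)w+\gamma w^2\int(w-t)^{-1}d\nu(t)$. ∎

When $\varphi\ge0$, the function $J$ is positive to the right of $[a,b]$ and negative to its left. This compares $H$ with nearby measures. It does not suffice for distant ones, because $w_s$ moves with $s$. The following theorem gives the global statement.

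**Theorem 2 (Location of the Crossing).** *Let $\nu\prec H$ and $\nu\ne H$. Then $N_\nu(x(u))<q(u)$ for all $u\in(b,u_+)$. If $\gamma\le1$ or $b\le5a$, then also $N_\nu(x(u))>q(u)$ for all $u\in(u_-,a)$.*

The proof is in Appendix B.4.

### 3.3 Bases Fixed Before Sampling

Let $\Sigma$ have eigenvalues in $[a,b]$ and limiting ESD $H$. Let $X$ be the column-centered version of $Z\Sigma^{1/2}$. The entries of $Z$ are independent draws from a fixed sub-Gaussian law with mean zero and variance one.

Call a deterministic sequence $R\in O(d)$ *non-principal* if
$$\liminf\frac1d\sum_{j\ne k}(R^\top\Sigma R)_{jk}^2>0.$$
Say that $R$ *mixes only* an interval $I$ if each column of $R$ is an eigenvector of $\Sigma$ or lies in the span of the eigenvectors with eigenvalues in $I$.

**Theorem 3 (Window of Attainable Counts).** *For each non-principal sequence $R$, the following hold almost surely.*

1. *$\liminf\widehat r(XR)/d\ge q(b)>0$.*
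2. *$\limsup\widehat r(XR)/d\le q_+$, where $q_+<q_{\max}$ depends only on $\gamma$ and $H$. If $\gamma\le1$ or $b\le5a$, one may take $q_+=q(a)$.*
3. *Given $t\in[a,b]$ and $\varepsilon>0$, there is $\delta=\delta(t,\varepsilon,\gamma,H)>0$ such that, if $R$ mixes only $[t-\delta,t+\delta]$, every limit point of $\widehat r(XR)/d$ is within $\varepsilon$ of $q(t)$.*

*For every $t$ and $\varepsilon$, the conclusion of part 3 also holds for some non-principal sequence in $\mathcal G_{\rm LN}$.*

Appendix B.5 gives the proof. If $\gamma\le1$ or $b\le5a$, the closure of the set of fractions attained by non-principal bases is therefore exactly
$$[\,q(b),\,q(a)\,],$$
for both $O(d)$ and $\mathcal G_{\rm LN}$. For every $\gamma$ and $H$, the closure contains this interval and has the same lower endpoint.

The rotations in part 3 can be arbitrarily small. Pair eigenvectors from two separated subintervals of $[t-\delta,t+\delta]\cap[a,b]$, and rotate each pair by any fixed angle in $(0,\pi/2)$. The resulting sequence is non-principal. By contrast, Gaussian data expressed in the principal axes have independent exchangeable columns, so the count there is zero with probability at least $1-\alpha$. An arbitrarily small rotation thus moves the count from zero to about $q(t)d$. The location $t$, and not the angle, sets the size of the jump.

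### 3.4 Bases Chosen After Sampling

A fixed basis can only contract the population spectrum, which forces $\varphi\ge0$ in Lemma 4. An adapted basis is constrained by the wider sample spectrum, so $\varphi$ may change sign. That freedom removes the window.

**Theorem 4 (Every Fraction Is Attainable).** *Let $X$ be deterministic and centered, with $\lambda_1(S)$ bounded and limiting ESD $\mu_H$. Then*
$$\{\widehat r(XR)/d:R\in\mathcal G_{\rm LN}\}\longrightarrow[0,q_{\max}]$$
*in Hausdorff distance, and the same holds for $O(d)$. In particular, the range of counts over the orbit is $(1-o(1))\min(n,d)$.*

The proof is in Appendix B.6. The hypothesis involves only the observed spectrum, and it holds almost surely in the model of Section 3.3.

## 4. Worked Example

Take $d=n$ and let $H$ be uniform on $[1,3]$. Then $v(1)\approx1.640$, $v(2)=2$ and $v(3)\approx1.934$. The table below evaluates (1); it does not report simulations.

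| Basis | Fraction retained |
|---|---|
| Principal axes, Gaussian data | $0$ with probability at least $1-\alpha$ |
| Fixed, mixing variances near $3$ | about $0.085$ |
| Fixed, mixing variances near $2$ | about $\frac12-\frac2\pi\arctan\frac12\approx0.205$ |
| Fixed, mixing variances near $1$ | about $0.403$ |
| Any fixed non-principal basis | between about $0.085$ and $0.403$ |
| Chosen after sampling | any value in $[0,1]$ |

Mixing the weakest directions makes PA retain the most components. The population spectrum is the same in every row and has no isolated factors.

## 5. Discussion and Limitations

The results are asymptotic and concern PA on centered, unstandardized data with bounded spectrum. Theorem 3 also assumes independent rows, which token representations need not satisfy. The theorems therefore do not predict the numerical counts in Karasan's experiments.

Two cases remain open. When $\gamma>1$ and $b>5a$, the upper endpoint for fixed bases is shown only to lie in $[q(a),q_{\max})$. Also, Theorem 3 does not cover bases whose off-diagonal covariance has squared Frobenius norm $o(d)$. There the observed and reference spectra have the same limit, so finer estimates would be needed.

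## 6. Conclusion

The basis dependence of PA can be measured. It begins at the trace-matched Marchenko–Pastur edge. For the spectra studied here, a fixed non-principal basis confines the count to a window, and a localized rotation selects a point of that window according to the variances it mixes. A basis adapted to the data can produce any fraction of the rank.

## Appendix A. Properties of Marchenko–Pastur Laws

**(A1) The boundary curve.** Biane (1997) proves the following for a nonzero finite positive measure $\sigma$. The map $w\mapsto w+\int(w-t)^{-1}d\sigma(t)$ is a homeomorphism from
$$\Omega=\Big\{\operatorname{Im}w\ge0:\int|w-t|^{-2}d\sigma(t)\le1\Big\}$$
onto the closed upper half-plane. The boundary of $\Omega$ is the graph of a continuous function, and the map increases along it.

Up to an additive constant, $\psi_\nu$ is this map for $d\sigma=\gamma t^2d\nu$. Write $\Omega_\nu$ for the corresponding domain. On $(0,\infty)$, the law $\mu_\nu$ has continuous density $\operatorname{Im}w_\nu/(\pi\gamma|w_\nu|^2)$.

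A real $u\notin\operatorname{supp}\nu$ lies in $\Omega_\nu$ exactly when $\psi_\nu'(u)\ge0$. To the right of $\operatorname{supp}\nu$, the function $\psi_\nu$ is convex and tends to infinity. Hence $\mu_\nu$ is supported in $[0,\psi_\nu(u)]$ for every $u>\max\operatorname{supp}\nu$.

For $H$, the integral $\int t^2(u-t)^{-2}dH(t)$ is infinite on $[a,b]$ and monotone on either side. This gives the description in Section 3.2.

**(A2) Joint continuity.** *The map $(\nu,z)\mapsto w_\nu(z)$ is continuous for probability measures $\nu$ on $[a,b]$ and $\operatorname{Im}z\ge0$.*

Let $\nu_k\to\nu$ and $z_k\to z$, and put $w_k=w_{\nu_k}(z_k)$. By Cauchy–Schwarz and the definition of $\Omega_{\nu_k}$, the integrals $\int\gamma t^2(w_k-t)^{-1}d\nu_k$ are bounded. Hence $w_k$ is bounded. Any limit point $w$ lies in $\Omega_\nu$ by lower semicontinuity. The region $|w_k-t|<\delta$ contributes at most $\delta$ to these integrals, so they converge along the same subsequence and $\psi_\nu(w)=z$. By (A1), $w=w_\nu(z)$.

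**(A3) Variation of the tail.** For $\operatorname{Im}z>0$, define
$$N_\nu(z)=\frac1{\pi\gamma}\int\arg(z-y)\,d[(1-\gamma)\delta_0+\gamma\mu_\nu](y).$$
This tends to $N_\nu(x)$ as $z\to x>0$. Put
$$\Phi_\nu(z,w)=\frac zw-1+(1-\gamma)\log w+\gamma\int\log(w-t)\,d\nu(t).$$
Then $\partial_w\Phi_\nu=(\psi_\nu(w)-z)/w^2$ and $\partial_z\Phi_\nu=1/w$. So $\Phi_\nu(z,w_\nu(z))$ has derivative $1/w_\nu(z)$, and it equals $\log z+o(1)$ at infinity. This yields the standard identity
$$\pi\gamma N_\nu(z)=\operatorname{Im}\Phi_\nu(z,w_\nu(z)).$$
Formula (1) follows on using $x/w=1+\gamma\int t(w-t)^{-1}dH$.

Since $\psi_\nu$ is injective, $\psi_\nu'(w_\nu(z))\ne0$. Thus $w_{\nu_s}(z)$ is smooth along $\nu_s=(1-s)\nu_0+s\nu_1$. Because $\partial_w\Phi$ vanishes at that point,
$$\frac d{ds}N_{\nu_s}(z)=\frac1\pi\int\arg(w_{\nu_s}(z)-t)\,d(\nu_1-\nu_0)(t).\tag{A3}$$

## Appendix B. Proofs

I use the matrix Chernoff bound (Tropp, 2012) in the following form. For independent positive semidefinite $n\times n$ matrices $M_j$ of norm at most $L$,
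$$\mathbb E\Big\|\sum M_j\Big\|\le C\Big(\Big\|\sum\mathbb EM_j\Big\|+L\log n\Big).$$
Also, a uniform permutation of a centered vector $y\in\mathbb R^n$ has covariance $\|y\|^2\Pi/(n-1)$, where $\Pi$ projects onto $\mathbf 1^\perp$.

### B.1 Proof of Lemma 1

Let $W$ have independent entries, with column $j$ sampled with replacement from column $j$ of $Y$. Let $y_j$ and $g_j$ be the sorted columns of $Y$ and $W$. Column $j$ of $W$ can be written as $P_jg_j$, where the $P_j$ are uniform permutations independent of each other and of all the $g_j$. Realize $Y^\pi$ with columns $P_jy_j$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one the empirical laws of $y_j$ and $g_j$ are within Kolmogorov distance $n^{-1/3}$ for all $j$. Their entries are $O(\log n)$, so
$$\max_j\|y_j-g_j\|^2/n=O(n^{-1/3}\log^2n).$$
Given the $g_j$, the columns $P_j\Pi(y_j-g_j)$ of $Y^\pi-\Pi W$ are independent. The Chernoff bound gives $\|Y^\pi-\Pi W\|=o_{\mathbb P}(\sqrt n)$. Since $\|\Pi W\|\le\|W\|$ and $W-\Pi W$ has rank at most one, it suffices to prove both claims for $W^\top W/n$.

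Discard the $o(d)$ columns whose variance is below $\frac12\min\operatorname{supp}\nu$. The remaining standardized entries are $O(\log n)$ and so satisfy Lindeberg's condition. The Marchenko–Pastur theorem (Bai and Silverstein, 2010, Chapter 4) gives the limiting ESD.

The entries of $W/\sqrt n$ are independent and centered, have variances $O(1/n)$, and are bounded by $O(n^{-1/2}\log n)$. By the edge universality theorem of Brailovskaya and van Handel (2024), the norm of such a matrix differs by $o_{\mathbb P}(1)$ from that of the Gaussian matrix with the same variances.

The Gaussian covariance matrix has bounded norm. It eventually has no eigenvalue in any fixed interval that stays separated from the supports of the finite-$n$ Marchenko–Pastur laws (Bai and Silverstein, 1998). By (A1), those supports lie in $[0,\psi_\nu(u)+o(1)]$. ∎

### B.2 Proof of Lemma 2

Let $L_n(p)$ and $L_\nu(p)$ be the integrals over $(0,p)$ of the nonincreasing quantile functions of the ESD of $S$ and of $\nu$. Put $e_n=|L_n(1)-L_\nu(1)|\to0$. The concave function
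$$L(p)=\min\{L_n(p),\,L_\nu(p)+e_np\}$$
agrees with $L_n$ at $0$ and $1$. It converges uniformly to $L_\nu$ because $\nu\prec\mu$.

Its slopes $s_j=d\,[L(j/d)-L((j-1)/d)]$ are nonincreasing and are majorized by the eigenvalues of $S$. They have limiting law $\nu$, and $s_1\le\max\operatorname{supp}\nu+e_n$. By the Schur–Horn theorem, they form the diagonal of $S$ in some orthonormal basis.

Split this basis into consecutive blocks of size comparable to $d/\log n$. Rotate each block by a Haar matrix, and call the result $R_0$. Each column of $R_0$ is uniform on the unit sphere of its block. Concentration on the sphere and a union bound give a realization with two properties:

- All entries of $XR_0$ and $R_0^\top\mathbf 1$ are $O(\log n)$. Here we use that $\mathbf 1$ and the rows of $X$ have norm $O(\sqrt n)$.
- The diagonal entries of $R_0^\top SR_0$ are uniformly within $o(1)$ of the block averages of the $s_j$.

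Since the $s_j$ are bounded and monotone, block averaging preserves their limiting law.

Replacing $R_0$ by $-R_0$ if necessary, assume that $y=R_0^\top\mathbf 1$ satisfies $y^\top\mathbf 1\le0$. The unit vector $h=(\mathbf 1-y)/\|\mathbf 1-y\|$ then has entries $O(n^{-1/2}\log n)$. The reflection $I-2hh^\top$ sends $\mathbf 1$ to $y$, so $R=R_0(I-2hh^\top)$ fixes $\mathbf 1$. Each column of $R$ is within $O(n^{-1/2}\log n)$ of the corresponding column of $R_0$. Therefore $XR$ still has entries $O(\log n)$, and the diagonal changes by $o(1)$. ∎

### B.3 Proof of Theorem 1

Rescale so that $\bar\lambda=1$. For the upper bound, pass to a subsequence on which the ESD converges. Apply Lemmas 2 and 1 with $\nu=\delta_1$ and $u=1+\sqrt\gamma$, for which $\psi_\nu(u)=(1+\sqrt\gamma)^2$.

For the lower bound, suppose that $\tau_1(XR)\le E$ along a subsequence, for some rotations $R$. Let $y_j$ be the permuted columns of $XR/\sqrt n$, viewed in $\mathbf 1^\perp$. The numbers $s_j=\|y_j\|^2$ are bounded and have average $1+o(1)$. Put
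$$M=\sum_jy_jy_j^\top,\qquad M_j=M-y_jy_j^\top,\qquad z=E+2\varepsilon .$$
Let $h$ equal one up to $E$, vanish from $E+\varepsilon$ on, and be linear in between. Set $\chi=h(\lambda_1(M))$ and $\chi_j=h(\lambda_1(M_j))$. Then $\mathbb E\chi\ge1-\alpha$.

For a unit leading eigenvector $\xi$ of $M$, we have $0\le\lambda_1(M)-\lambda_1(M_j)\le(\xi^\top y_j)^2$. These upper bounds sum to $\lambda_1(M)$, whose mean is $O(\log n)$ by the Chernoff bound. Hence
$$\frac1d\sum_j\mathbb E|\chi-\chi_j|\to0.\tag{3}$$

Define
$$Q_j=y_j^\top(z-M_j)^{-1}y_j,\qquad g=\frac{\operatorname{tr}(z-M)^{-1}}{n-1},\qquad g_j=\frac{\operatorname{tr}(z-M_j)^{-1}}{n-1}.$$
Where $\chi_j>0$, both $Q_j$ and $g_j$ are bounded. Where $\chi>0$, also $\chi_j>0$, and $|g-g_j|=O(1/n)$ by interlacing. Independence gives $\mathbb E[\chi_jQ_j]=s_j\mathbb E[\chi_jg_j]$. Writing $\mathbb E_\chi$ for expectation reweighted by $\chi/\mathbb E\chi$, we obtain from (3)
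$$\theta:=\mathbb E_\chi\Big[\frac1d\sum_jQ_j\Big]=\mathbb E_\chi g+o(1)\ge\frac1z-o(1).$$

Where $\chi>0$, the matrix $z-M$ is positive definite, so $0\le Q_j<1$. The Sherman–Morrison formula gives
$$zg-1=\frac1{n-1}\sum_j\frac{Q_j}{1-Q_j}.$$
Apply Jensen's inequality and divide by $\theta$:
$$z\ge\frac1\theta+\frac{d/(n-1)}{1-\theta}-o(1)\ge(1+\sqrt\gamma)^2-o(1).$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

### B.4 Proof of Theorem 2

The main part is a weak inequality for an arbitrary probability measure $\rho$ on $[a,b]$.

**Claim.** *Let $\nu\prec\rho$ and $\operatorname{Im}z>0$. If $\operatorname{Re}w_\rho(z)>b$, then $N_\nu(z)\le N_\rho(z)$. If $\operatorname{Re}w_\rho(z)<a$, and $\gamma\le1$ or $b\le5a$, then $N_\nu(z)\ge N_\rho(z)$.*

Let $Q$ be the nonincreasing quantile function of $\rho$. For $p\in(0,1]$, put $m(p)=p^{-1}\int_0^pQ$. The *top pooling* $\rho_p$ is the law obtained by replacing $Q$ on $(0,p]$ by $m(p)$. The *bottom pooling* is defined in the same way from the nondecreasing quantile function.

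**Step 1: extremizers are poolings.** The set $\{\nu:\nu\prec\rho\}$ is convex and compact. Let $\nu^*$ maximize $N_\nu(z)$ on it, and write $w=w_{\nu^*}(z)=u+iv$. By (A3), $\nu^*$ also maximizes $\int f\,d\nu$ for $f(t)=\arg(w-t)$. This function is strictly convex on $t\le u$ and strictly concave on $t\ge u$. Let $\varphi$ be the potential of $\rho-\nu^*$.

The restriction of $\nu^*$ to $[u,\infty)$ is at most one atom. Otherwise, collapsing it to its barycenter would increase $\int f\,d\nu$.

Next, $\varphi$ vanishes at every support point $t<u$ of $\nu^*$. Otherwise, convolve the part of $\nu^*$ within $\eta$ of $t$ with $(\delta_{-\eta}+\delta_\eta)/2$. This changes $\varphi$ by at most $\eta$, and only within $2\eta$ of $t$. For small $\eta$ the new measure is feasible and has a larger integral.

On each component of the complement of $\operatorname{supp}\nu^*$, the function $\varphi$ is convex and nonnegative. It therefore vanishes on any component at whose finite endpoints it vanishes.

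Suppose that $\nu^*\ne\rho$. Then $\varphi(m)>0$ at some support point $m$. By the two observations above, $m\ge u$, and $m$ is isolated and is the largest support point. If it is the only one, $\nu^*=\rho_1$. Otherwise, let $c$ be the next support point below it. Then $\varphi=0$ on $(-\infty,c]$ and $\varphi'(c+)\ge0$. So $\nu^*=\rho$ below $c$, we have $\nu^*(\{c\})\le\rho(\{c\})$, and the rest of $\rho$ has been collapsed to $m$.

Thus a maximizer other than $\rho$ is a top pooling with $\operatorname{Re}w_{\rho_p}(z)\le m(p)$. Symmetrically, a minimizer other than $\rho$ is a bottom pooling with $\operatorname{Re}w_{\rho_p}(z)\ge m(p)$.

**Step 2: the pooled atom never reaches $\operatorname{Re}w$.** Write $w_{\rho_p}(z)=w=u+iv$ as a function of $p$. Under the hypotheses of the Claim, $u-m$ is positive for small $p$ in the top case and negative in the bottom case. It suffices to show that it never vanishes.

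Suppose that it first vanishes at $p$, and put $c=Q(p-)$. If $c=m$, then $\rho_p=\rho$ and $u\notin[a,b]$, which is impossible. So $c\ne m$.

Use dots for left derivatives in $p$. Then $\dot m=(c-m)/p$ and
$$\frac{\partial}{\partial p}\int\frac{d\rho_p(t)}{w-t}=-\frac{(c-m)^2}{(w-c)(w-m)^2},$$
where $w$ is held fixed. Differentiating $\psi_{\rho_p}(w)=z$ and using $w-m=iv$ gives $\dot u=T\dot m$, where
$$T=\frac{\beta}{m^2}\operatorname{Re}\frac{w^2\zeta}{\psi'},\qquad\beta=\frac{\gamma pm^2}{v^2},\qquad\zeta=\frac{m-c}{w-c},\qquad\psi'=\psi_{\rho_p}'(w).$$
Step 3 shows that $T<1$. Hence $\dot u-\dot m=(T-1)\dot m$ is positive in the top case and negative in the bottom case. Both signs contradict the choice of $p$ as the first zero.

**Step 3: $T<1$.** Rescale so that $m=1$ and $w=1+iv$. Let
$$d\kappa(t)=\frac{\gamma t^2}{|w-t|^2}\,d\rho_p(t).$$
This measure has an atom $\beta$ at $1$ and total mass $1-e$, where $e=\operatorname{Im}z/v>0$. Direct calculation gives $\psi'=A+iB$ with
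$$A=e+2v^2\int\frac{d\kappa(t)}{|w-t|^2}\ge e+2\beta,\qquad B=2v\int\frac{(1-t)\,d\kappa(t)}{|w-t|^2}.$$
Thus $B(1-c)\ge0$. Also $v|B|\le DA$, where $D$ is the maximum of $|1-t|$ on the support of $\kappa$.

For $F=w^2\zeta$ and $\sigma=v^2/|w-c|^2$, one has
$$\operatorname{Re}F=1-c^2\sigma,\qquad\operatorname{Im}F=(1-c)v\Big(1-\frac{c^2}{|w-c|^2}\Big),\qquad T=\beta\,\frac{A\operatorname{Re}F+B\operatorname{Im}F}{|\psi'|^2}.$$

*Top pooling.* Here $0<1-c<1$ and $D<1$, so $B\operatorname{Im}F<A$. Hence $T<2\beta/A\le1$.

*Bottom pooling with $b\le5a$.* Here $D\le4$ and $1-c^2/|w-c|^2\le\sigma$. Therefore $B\operatorname{Im}F\le4(c-1)\sigma A\le c^2\sigma A$, and $T\le\beta/A\le1/2$.

*Bottom pooling with $\gamma\le1$.* If $v<1$, then $|F|\le|w|^2<2$, so $T<2\beta/A\le1$.

Suppose instead that $v\ge1$, so that $|w|^2\ge2$. The identity $\gamma=\int|w-t|^2t^{-2}d\kappa$ gives $\int(|w|^2-2t)t^{-2}d\kappa\le e$. For $t>1$,
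$$\frac{2t-|w|^2}{t^2}\le\frac{2(t-1)}{|w-t|^2}.$$
This is trivial if the left side is nonpositive; otherwise $|w-t|^2<t^2$ and $2t-|w|^2\le2(t-1)$. Separating the atom at $1$ now gives $\beta(|w|^2-2)\le e+|B|/v$. Hence
$$\beta|w|^2\le A+|B|\le\sqrt2\,|\psi'|.$$
Since $\arg w^2\in[\pi/2,\pi)$ and $\arg(1/\psi')\in[0,\pi/2)$, we have $\operatorname{Re}(w^2/\psi')\le0$. Since also $|\zeta-\frac12|=\frac12$,
$$T\le\frac{\beta|w|^2}{2|\psi'|}\le\frac1{\sqrt2}.$$
This proves the Claim. By continuity, it also holds at real $z>0$.

**Step 4: strictness.** Let $u\in(b,u_+)$ and $\rho=(1-s)H+s\nu$, so that $\nu\prec\rho$. For small $s>0$, (A2) keeps $w_{(1-s')H+s'\nu}(x(u))$ nonreal, with real part above $b$, for all $s'\le s$. Formula (2) then gives $N_\rho(x(u))<q(u)$, and the Claim gives $N_\nu(x(u))\le N_\rho(x(u))$. The case $u\in(u_-,a)$ is the same with the inequalities reversed. ∎

### B.5 Proof of Theorem 3

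Almost surely, the ESD of $S$ converges to $\mu_H$ (Silverstein, 1995). Sub-Gaussian tail bounds and the Borel–Cantelli lemma also show that, almost surely, $XR$ has entries $O(\log n)$ and its column variances are uniformly within $o(1)$ of the diagonal of $R^\top\Sigma R$.

Work on this event, and pass to any subsequence along which that diagonal has a limiting law $\nu$. Schur's theorem gives $\nu\prec H$. Moreover,
$$\int t^2\,d(H-\nu)=\lim\frac1d\sum_{j\ne k}(R^\top\Sigma R)_{jk}^2>0,$$
so $\nu\ne H$. Let $\varphi\ge0$ be the potential of $H-\nu$. Lemma 4 gives $\psi_\nu(u_+)<x(u_+)$.

Part 1 now follows from Theorem 2 and Lemma 3. So does part 2 with $q_+=q(a)$, when $\gamma\le1$ or $b\le5a$.

For part 2 in general, take any $\rho\prec H$. Concavity of $t\mapsto(u_--t)^{-1}$ gives $\psi_\rho(u_-)\ge x(u_-)$. Also $\psi_\rho(u)\to-\infty$ as $u\to-\infty$. The smallest real solution of $\psi_\rho(u)=x(u_-)$ is therefore at most $u_-$ and has $\psi_\rho'\ge0$. By (A1), it equals $w_\rho(x(u_-))$.

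By (A2) and compactness, there is $u_*\in(u_-,a)$ such that $\operatorname{Re}w_\rho(x(u_*))<a$ for every $\rho\prec H$. Formula (2) gives $N_\nu(x(u_*))>q(u_*)$. By Lemma 3, we may take $q_+=q(u_*)$.

For part 3, choose $\eta>0$ with $t\pm\eta\in(u_-,u_+)$ and $|q(t\pm\eta)-q(t)|<\varepsilon$. By (A2), there is $\delta<\eta/2$ with the following property. Every probability measure $\rho$ on $[a,b]$ that agrees with $H$ outside $I=[t-\delta,t+\delta]$ satisfies
$$|w_\rho(x(u))-w(u)|<\eta/2\qquad\text{for all }u\in[u_-,u_+].$$
If $R$ mixes only $I$, this applies to every measure on the segment from $H$ to $\nu$, and $\varphi$ is supported in $I$. Formula (2) gives $N_\nu(x(u))<q(u)$ for $u\in(t+\eta,u_+)$, and the reverse strict inequality at $u=t-\eta$. Lemma 3 places all limit points in $[q(t+\eta),q(t-\eta)]$.

Finally, take a nonzero smooth $\varphi\ge0$ supported in $I\cap(a,b)$, small enough that $\nu=H-\varphi''$ is a probability measure. Lemma 2, applied to $\sqrt n\,\Sigma^{1/2}$, realizes $\nu$ by a sequence in $\mathcal G_{\rm LN}$. This sequence is non-principal because $\nu\ne H$, and the preceding paragraph applies to $\nu$. ∎

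### B.6 Proof of Theorem 4

Fix $u_0$ and $\delta>0$ with $u_0\pm\delta\in(u_-,u_+)$. We construct $R\in\mathcal G_{\rm LN}$ such that all limit points of $\widehat r(XR)/d$ lie in $[q(u_0+\delta),q(u_0-\delta)]$. Since $\widehat r\le\min(n,d)$, applying this to a finite grid of values $u_0$ proves the theorem.

**Room to perturb.** Schur's theorem, applied to Gaussian samples with diagonal population covariance, gives $H\prec\mu_H$. Let $\varphi_H\ge0$ be the potential of $\mu_H-H$. Since $x(u_+)>u_+>b$, we have $\varphi_H(b)>0$. Choose a compact interval $I\subset(a,b)$ on which $\varphi_H>0$, and an interior point $t_0$ of $I$.

**Prescribing the sign of $J$.** Let $K$ be the union of the arc $\{u\pm iv(u):u_0-\delta\le u\le u_+\}$ and a small closed disc centered at $u_+$. The set $K$ misses $(-\infty,b]$, so $t_0$ lies in the unbounded component of its complement.

By Runge's theorem, the polynomial $-(w-t_0)^2(w-u_0)^2$ is a uniform limit on $K$ of polynomials in $(w-t_0)^{-1}$. Their coefficients can be taken real, because $K$ is symmetric under conjugation. Dividing by $(w-t_0)^2$ approximates $-(w-u_0)^2$ by real combinations of the functions $(w-t_0)^{-j}$ with $j\ge2$.

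Each such function is a uniform limit on $K$ of functions
$$k_\varphi(w)=\int\frac{\varphi(t)\,dt}{(w-t)^2},\qquad\varphi\in C_c^\infty(I).$$
To see this, take $\varphi$ to be a multiple of the $(j-2)$-th derivative of a narrow bump at $t_0$. Hence the error $k_\varphi(w)+(w-u_0)^2$ can be made arbitrarily small on $K$ with a real $\varphi$.

For nonreal $w$, we have $J(w)=-\operatorname{Im}k_\varphi(w)/\operatorname{Im}w$. The same expression for $-(w-u_0)^2$ equals $2(\operatorname{Re}w-u_0)$. Away from $u_+$, the function $v$ is bounded below on the arc. Near $u_+$, the error is real on the real axis, so its imaginary part divided by $\operatorname{Im}w$ is controlled by Cauchy's derivative estimate on the disc. Thus $J(w(u))$ approximates $2(u-u_0)$ uniformly on $[u_0-\delta,u_+]$. Fix $\varphi$ such that
$$J(w(u))>0\quad\text{for }u\in[u_0+\delta,u_+],\qquad J(w(u_0-\delta))<0.$$

**Conclusion.** For small $\varepsilon>0$, the measure $\nu=H-\varepsilon\varphi''$ is a probability measure on $[a,b]$. The potential of $\mu_H-\nu$ is $\varphi_H+\varepsilon\varphi\ge0$, so $\nu\prec\mu_H$.

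By (A2), after decreasing $\varepsilon$, the displayed signs persist when $w(u)$ is replaced by $w_\rho(x(u))$ for any $\rho$ on the segment from $H$ to $\nu$. Lemma 4 then gives:

- $\psi_\nu(u_+)<x(u_+)$;
- $N_\nu(x(u))<q(u)$ for $u\in[u_0+\delta,u_+)$;
- $N_\nu(x(u_0-\delta))>q(u_0-\delta)$.

Lemma 2 realizes $\nu$ in $\mathcal G_{\rm LN}$, and Lemma 3 gives the required bounds on the count. ∎

## References

- Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Annals of Probability* 26.
- Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.
- Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal* 46.
- Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis* 34.
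- Buja, A. and Eyuboglu, N. (1992). Remarks on parallel analysis. *Multivariate Behavioral Research* 27.
- Dobriban, E. (2020). Permutation methods for factor analysis and PCA. *Annals of Statistics* 48.
- Dobriban, E. and Owen, A. B. (2019). Deterministic parallel analysis: an improved method for selecting factors and principal components. *Journal of the Royal Statistical Society B* 81.
- Hong, D., Sheng, Y. and Dobriban, E. (2020). Selecting the number of components in PCA via random signflips. arXiv:2012.02985.
- Horn, J. L. (1965). A rationale and test for the number of factors in factor analysis. *Psychometrika* 30.
- Hu, J., Wang, S., Zhang, Y. and Zhou, W. (2023). Sampling without replacement from a high-dimensional finite population. arXiv:2301.11718.
- Karasan, A. (2026). Representation measurements under function-preserving reparameterizations. arXiv:2608.27020.
- Kolotilin, A., Mylovanov, T. and Zapechelnyuk, A. (2022). Censorship as optimal persuasion. *Theoretical Economics* 17.
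- Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis* 55.
- Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* 54.
- Soong, C.-X. (2026). Higher-order convex orders under free multiplicative convolution. arXiv:2610.29258.
- Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability* 41.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
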